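\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\IC}{\mathcal{IC}}

\begin{document}
\begin{frontmatter}

\title{\bf Locating a structural break in a mean-reverting process:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The date of a break in the drift of a periodic Ornstein-Uhlenbeck process can be estimated by least squares or by maximum likelihood. According to Chen, Mamon and Nkurunziza (2016), both methods recover the break fraction at rate $T$, and the Schwarz criterion decides consistently whether there is a break. We derive all of these results by completing a square on each of three intervals and applying elementary moment bounds. One argument serves both estimators, and it needs neither ergodic theory nor an expansion of the fitted parameters. It also dispenses with the assumptions on random eigenvalues and covers a wider range of shrinking breaks.
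\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background}

\noindent Prices that revert to a seasonal level are often described by an Ornstein-Uhlenbeck (OU) process with a periodic term in its drift. Dehling, et al.~(2010) estimated the drift of this process, and Dehling, et al.~(2014) tested it for a change. Later work treats several change points (Chen, Mamon and Davison (2016); Nkurunziza and Fu (2019)), fractional noise (Nkurunziza (2021)) and sequential detection (Lyu, et al.~(2025)).

Our subject is the main result of Chen, Mamon and Nkurunziza (2016), hereafter CMN. Their Propositions 4.1--4.4 state that the least sum of squared error (LSSE) and maximum log-likelihood (MLL) estimators miss the change point by only $O_p(1)$ as the observation time $T$ grows. Their Proposition 5.1 adds that an information criterion detects the change consistently.

CMN follow the pattern of Bai (1997) and Bai and Perron (1998). They substitute the fitted drift parameters into the criterion at the estimated and at the true change point, and compare the two expressions term by term. This is done four times, for the consistency and the rate of each method. It relies on (i) ergodic limits from Dehling, et al.~(2010) and Zhang (2015), (ii) a perturbation formula for inverse matrices, and (iii) two assumptions on the eigenvalues of random matrices.

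The proof below avoids all three. Firstly, we bound the criterion over \emph{all} values of the drift parameters, so the fitted values never have to be analysed. This one inequality yields the consistency, the rate and the power of the test. Secondly, we write the discretised model as a stochastic differential equation (SDE) with frozen regressors, which makes LSSE a special case of MLL. Thirdly, the inequality calls only for lower bounds on the information matrices, and Chebyshev's inequality supplies them.

Several ideas are borrowed. Comparing with the true parameter and cutting the likelihood ratio at the true and fitted dates is the approach of Bai, Lumsdaine and Stock (1998) and Qu and Perron (2007). They control the pieces through a list of properties of the likelihood ratio, for different segment lengths and parameter ranges; here one completed square takes the place of that list. Rinaldo, et al.~(2021) use the same three intervals to refine a preliminary estimator in high-dimensional regression. Our maximal inequalities are of the type of H\'ajek and R\'enyi (1955), whose use for change points is standard (see Bai (1997); Lavielle and Moulines (2000)). The consistency of the Schwarz criterion for change points goes back to Yao (1988). Our contribution is to reduce the whole problem to inequality (\ref{key}) and to verify its inputs directly.

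\subsection{A motivating example}

\noindent The idea can be seen on a standard Brownian motion whose constant drift jumps by $\rho$ at time $\tau^0$. A candidate date $\tau>\tau^0$ fits a single drift to both $[0,\tau^0)$ and $[\tau^0,\tau)$. It therefore errs by at least $\rho/2$ on one of them, at a cost in log-likelihood of order at least $\rho^2\min(\tau^0,\tau-\tau^0)$. On the other hand, the most that any drift can gain from the noise on an interval $[r,t)$ is $(W_t-W_r)^2/(2(t-r))$, which has mean $1/2$ whatever the length. Thus the cost grows with $\tau-\tau^0$ and the typical gain does not. Our proof makes this comparison uniform in $\tau$.

Section 2 sets out the model. Section 3 proves the inequality and the moment bounds. The results on the location and on the existence of the change point are stated in Sections 4 and 5 and proved in the appendices. Section 6 concludes.

\section{Description of the change-point problem}

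\noindent Fix a mesh $\Delta\geq0$. If $\Delta=0$, put $[t]=t$. If $\Delta>0$, let $[t]$ be the largest grid point $t_i=i\Delta$ not exceeding $t$. With the row vector of base functions $\varphi=(\varphi_1,\dots,\varphi_p)$, consider
\begin{equation}\label{sde}
dX_t=V_t\theta_t\,dt+\sigma\,dW_t,\qquad V_t=\big(\varphi([t]),\,-X_{[t]}\big),\qquad 0\leq t\leq T.
\end{equation}
Here $\sigma>0$, $W$ is a Brownian motion, and $X_0$ is a fixed random variable independent of $W$. The column vector $\theta_t=(\mu_t',a_t)'$ equals $\theta^{(1)}$ for $t<\tau^0$ and $\theta^{(2)}$ for $t\geq\tau^0$, where $\tau^0=s^0T$ and $0<s^0<1$. Write
\[
\theta=(\theta^{(1)},\theta^{(2)}),\qquad \rho=\|\theta^{(1)}-\theta^{(2)}\|.
\]
As in CMN, $T\to\infty$ through integers, which are multiples of $\Delta$ when $\Delta>0$. In particular, $\Delta$ is rational.

For $\Delta=0$, (\ref{sde}) is the generalised OU process. For $\Delta>0$, we round $\tau^0$ up to the grid, and (\ref{sde}) gives
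\begin{equation}\label{euler}
Y_i=Z_i\theta_{t_i}+\epsilon_i,\qquad Y_i=X_{t_{i+1}}-X_{t_i},\quad Z_i=\Delta V_{t_i},\quad \epsilon_i=\sigma(W_{t_{i+1}}-W_{t_i}).
\end{equation}
This is the Euler-Maruyama model, equation (4.1) of CMN, under which they study the LSSE method.

\begin{asm}\label{a1}
The $\varphi_j$ are bounded and measurable, with period $1$. They are linearly independent in $L^2[0,1]$ if $\Delta=0$, and as functions on the grid if $\Delta>0$.
\end{asm}

\begin{asm}\label{a2}
The parameters $\theta^{(1)}$ and $\theta^{(2)}$, which may depend on $T$, lie in a fixed compact subset $\Theta$ of $\{(\mu',a)':a>0,\ a\Delta<2\}$.
\end{asm}

\noindent Assumption \ref{a1} follows from Assumption 2 of CMN, together with their Assumption 3 when $\Delta>0$. For fixed parameters, our Assumption \ref{a2} says only that both regimes are mean-reverting. This is implicit in CMN, whose bound $\sup_t\E X_t^2<\infty$ fails without it.

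The change point is sought in a set $\cT$. For $\Delta>0$, this is the whole grid in $[0,T]$. For $\Delta=0$, it is $[\ell,T-\ell]$, where $\ell>0$ is any constant such that the $\varphi_j$ are linearly independent in $L^2[0,\ell]$ and in $L^2[-\ell,0]$. Without this independence the drift estimators would be undefined at an end of $\cT$. The value $\ell=1$ always qualifies, and for a trigonometric basis so does every $\ell>0$. CMN specify no margin, but Remark \ref{margin} shows that the continuous-time estimator does not exist without one.

\section{The likelihood and our basic estimates}

\noindent{\bf Notation:} The norm $\|\cdot\|$ is Euclidean, and $|I|$ is the length of an interval $I$. The letters $c$ and $K$ denote positive constants that may change from line to line; they do not depend on $T$, on the intervals considered, or on the parameters in $\Theta$. We write $U\leq O_p(1)$ when the positive part $U^+$ is bounded in probability. Since our conclusions are statements in probability, we may condition on an event $\{|X_0|\leq M\}$ of probability close to one. From now on, $X_0$ is therefore bounded.

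\subsection{The log-likelihood ratio}

\noindent For an interval $I\subset[0,T]$, define
\[
Q_I=\int_IV_t'V_t\,dt,\qquad R_I=\sigma\int_IV_t'\,dW_t,\qquad N_I=\sup_{u\in\mathbb{R}^{p+1}}\big(2u'R_I-u'Q_Iu\big)\in[0,\infty],
\]
and let $\lambda_I$ be the least eigenvalue of $Q_I$. Then $\lambda_I$ increases with $I$, and
\begin{equation}\label{nbound}
N_I=R_I'Q_I^{-1}R_I\leq\|R_I\|^2/\lambda_I\qquad\text{whenever }\lambda_I>0.
\end{equation}

Given a candidate date $\tau$ and a candidate pair $\vartheta=(\vartheta^{(1)},\vartheta^{(2)})$ of vectors in $\mathbb{R}^{p+1}$, let $\vartheta_t$ equal $\vartheta^{(1)}$ for $t<\tau$ and $\vartheta^{(2)}$ for $t\geq\tau$. The log-likelihood is
\[
\log\cL(\tau,\vartheta)=\frac1{\sigma^2}\int_0^TV_t\vartheta_t\,dX_t-\frac1{2\sigma^2}\int_0^T(V_t\vartheta_t)^2\,dt.
\]
Let $\hat\theta(\tau)$ be a maximiser in $\vartheta$. On each of the segments $I=[0,\tau)$ and $I=[\tau,T)$ it equals $Q_I^{-1}\int_IV_t'\,dX_t$, provided the inverse exists. We measure each candidate against the truth by
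\begin{align}
D(\tau,\vartheta)&=2\sigma^2\big(\log\cL(\tau^0,\theta)-\log\cL(\tau,\vartheta)\big)\nonumber\\
&=\int_0^T\big(V_t(\vartheta_t-\theta_t)\big)^2dt-2\sigma\int_0^TV_t(\vartheta_t-\theta_t)\,dW_t,\label{D}
\end{align}
where the second line follows from (\ref{sde}). An interval $I$ on which $\vartheta_t-\theta_t$ has a constant value $u$ contributes $u'Q_Iu-2u'R_I$ to $D$. Every $R_I$ is an increment of the same continuous process, so this holds for all $(\tau,\vartheta)$ at once, and hence for random choices of them.

\subsection{Results for the analysis of asymptotic properties}

\noindent The dates $\tau$ and $\tau^0$ cut $[0,T)$ into three intervals. We name them so that $B$ is the middle one and $A$ meets it at $\tau^0$:
\[
(A,B,C)=\begin{cases}
\big([0,\tau^0),\ [\tau^0,\tau),\ [\tau,T)\big),&\tau\geq\tau^0,\\
\big([\tau^0,T),\ [\tau,\tau^0),\ [0,\tau)\big),&\tau<\tau^0.
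\end{cases}
\]

\begin{prn}\label{pkey}
For every $\tau\in[0,T]$ and every $\vartheta$,
\begin{equation}\label{key}
D(\tau,\vartheta)\geq\frac{\rho^2}{4}\min(\lambda_A,\lambda_B)-2(N_A+N_B+N_C).
\end{equation}
\end{prn}

\begin{proof}
Taking $u/2$ in the definition of $N_I$ gives
\[
u'Q_Iu-2u'R_I\ \geq\ \tfrac12u'Q_Iu-2N_I\ \geq\ \tfrac12\lambda_I\|u\|^2-2N_I.
\]
Apply this to the values $u_A,u_B,u_C$ of $\vartheta_t-\theta_t$ on $A,B,C$, and add. If $B$ is empty, then $\lambda_B=0$ and we are done. Otherwise $\vartheta_t$ is constant on $A\cup B$ while $\theta_t$ jumps, so $\|u_A-u_B\|=\rho$ and $\|u_A\|^2+\|u_B\|^2\geq\rho^2/2$.
\end{proof}

Each of $A,B,C$ has an endpoint in $\{0,\tau^0,T\}$. We call such subintervals of $[0,T]$ \emph{anchored}, and write $\cA_L$ for the family of anchored intervals of length at least $L$. To bound them we use the Burkholder-Davis-Gundy inequality: a continuous local martingale $M$ with $M_0=0$ satisfies $\E\sup_{r\leq t}M_r^4\leq K\,\E\langle M\rangle_t^2$ (Revuz and Yor (1999), Theorem IV.4.1).

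\begin{prn}\label{pmom}
Under Assumptions \ref{a1}--\ref{a2}, there are constants $c_0,K>0$ such that, for $0<L\leq T$,
\begin{gather}
P\big(\lambda_I\geq c_0|I|\text{ for all }I\in\cA_L\big)\geq1-K/L,\label{m1}\\
\E\sup_{I\in\cA_L}\frac{\|R_I\|^4}{|I|^2}\leq K\log\frac{2T}{L},\label{m2}\\
\E\sup_{I\in\cA_L}\frac{\|R_I\|^4}{|I|^4}\leq\frac{K}{L^2}.\label{m3}
\end{gather}
\end{prn}

\begin{proof}
Condition on $X_0$. According as $\Delta=0$ or $\Delta>0$, we have
\[
X_t=e^{-\int_0^ta}X_0+\int_0^te^{-\int_r^ta}\big(\varphi(r)\mu_r\,dr+\sigma\,dW_r\big)
\quad\text{or}\quad
X_{t_{i+1}}=(1-a_{t_i}\Delta)X_{t_i}+\Delta\varphi(t_i)\mu_{t_i}+\epsilon_i,
\]
with $a\geq c$ in the first case and $|1-a\Delta|\leq1-c$ in the second. Hence $X_{[t]}$ is a Gaussian process whose mean $m_t$ and covariance $\gamma_{rt}$ satisfy
\[
|m_t|\leq K,\qquad|\gamma_{rt}|\leq Ke^{-c|t-r|},\qquad\gamma_{tt}\geq c\ \text{ for }t\geq1+\Delta.
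\]

First fix a non-random interval $J$. For $u=(v',b)'$ and $t\geq1+\Delta$,
\[
\E(V_tu)^2=\big(\varphi([t])v-bm_t\big)^2+b^2\gamma_{tt}\geq c\big((\varphi([t])v)^2+b^2\big),
\]
because $(\varphi v)^2\leq2(\varphi v-bm_t)^2+2b^2m_t^2$. The function $\varphi([t])$ is periodic and has linearly independent components. Integration therefore gives $u'(\E Q_J)u\geq2c|J|\,\|u\|^2$ once $|J|$ exceeds a constant.

Each random entry of $V_t'V_t$ is either $X_{[t]}^2$ or a bounded non-random multiple of $X_{[t]}$. Since $\mathrm{Cov}(X_{[r]}^2,X_{[t]}^2)=2\gamma_{rt}^2+4m_rm_t\gamma_{rt}$, every entry of $Q_J$ has variance at most $K|J|$. Chebyshev's inequality now gives the first of the bounds
\begin{equation}\label{one}
P(\lambda_J<c|J|)\leq K/|J|,\qquad\E\sup_{I\subset J}\|R_I\|^4\leq K|J|^2;
\end{equation}
for short $J$ it holds on enlarging $K$. The second bound follows from the Burkholder-Davis-Gundy inequality, as $\E(\int_J\|V_t\|^2dt)^2\leq|J|\int_J\E\|V_t\|^4dt\leq K|J|^2$.

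Now let $L_k=2^kL$. An anchored interval $I$ with $L_k\leq|I|<2L_k$ lies between two intervals with the same anchor and direction: one of length $L_k$, and one of length $2L_k$ cut off at $0$ or $T$. There are four choices of anchor and direction. Apply the first bound in (\ref{one}) to the smaller interval and the second to the larger, and sum over the $k\geq0$ with $L_k\leq T$. With $c_0=c/2$, the resulting sums $K\sum L_k^{-1}$, $K\sum1$ and $K\sum L_k^{-2}$ give (\ref{m1}), (\ref{m2}) and (\ref{m3}).
\end{proof}

The last estimate covers candidate dates close to the ends of the sample.

\begin{prn}\label{pend}
Under Assumptions \ref{a1}--\ref{a2},
\[
N^*:=\sup_{\tau\in\cT}\big(N_{[0,\tau)}+N_{[\tau,T)}\big)=O_p\big(\sqrt{\log T}\big).
\]
\end{prn}

\begin{proof}
Fix $L$. By (\ref{nbound}), (\ref{m1}) and (\ref{m2}), the intervals of length at least $L$ contribute $O_p(\sqrt{\log T})$ outside an event of probability at most $K/L$. As $L$ is arbitrary, it suffices to show that $N_I=O_p(1)$ uniformly over the intervals $I=[0,\tau)$ and $I=[\tau,T)$ with $\tau\in\cT$ and $|I|<L$.

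If $\Delta>0$, then
\[
2u'R_I-u'Q_Iu=\sum_{t_i\in I}\big(2\epsilon_iV_{t_i}u-\Delta(V_{t_i}u)^2\big)\leq\sum_{t_i\in I}\epsilon_i^2/\Delta,
\]
and only the first and last $\lceil L/\Delta\rceil$ errors can occur in this sum.

If $\Delta=0$, then $\|R_I\|=O_p(1)$ uniformly by (\ref{one}), and $I$ contains $J=[0,\ell)$ or $J=[T-\ell,T)$. By (\ref{nbound}), we need only show that $1/\lambda_J=O_p(1)$. Shift $J$ to $[0,\ell)$. As $T$ is an integer, the shifted basis $\psi$ does not depend on $T$. For large $T$, the shifted process solves
\[
X_t=x+\int_0^t\big(\psi(r)\mu-aX_r\big)\,dr+\sigma\tilde W_t,
\]
where $\tilde W$ is a Brownian motion, $(\mu',a)'\in\Theta$ and $x=O_p(1)$.

For a given path $\tilde W$, this linear equation makes $\lambda_J$ a continuous function of $(x,\mu,a)$. If the function vanishes anywhere, the corresponding $X$ is a linear combination of the $\psi_j$ in $L^2[0,\ell]$. The equation then puts $\tilde W$ in the span of $1$, the $\psi_j$ and their primitives. This has probability zero, since for a fixed $g\neq0$ orthogonal to that span, $\int_0^\ell g\tilde W\,dt$ is normal with variance $\int_0^\ell(\int_t^\ell g)^2dt>0$. So, for each $M$, the minimum of the function over $[-M,M]\times\Theta$ is almost surely positive, and its law does not depend on $T$. Hence $1/\lambda_J=O_p(1)$.
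\end{proof}

\section{Estimation of the change point}

\noindent Both methods are covered by the next proposition. It says that any fit which is nearly as good as the truth has nearly the right date.

\begin{prn}\label{pmain}
Let Assumptions \ref{a1}--\ref{a2} hold, and let $T\rho^2/\sqrt{\log T}\to\infty$. If the random elements $\hat\tau\in\cT$ and $\hat\vartheta$ satisfy $D(\hat\tau,\hat\vartheta)\leq O_p(1)$, then $\rho^2|\hat\tau-\tau^0|=O_p(1)$. Consequently, $\hat s=\hat\tau/T$ satisfies
\begin{equation}\label{rate}
\hat s-s^0\xrightarrow[T\to\infty]{P}0\qquad\text{and}\qquad T\rho^2|\hat s-s^0|=O_p(1).
\end{equation}
\end{prn}

\noindent The proofs of this proposition and of the next two are given in \ref{appA}. For a fixed non-zero shift, the condition on $\rho$ holds automatically and (\ref{rate}) gives $T|\hat s-s^0|=O_p(1)$.

\subsection{Least sum of squared error method}

\noindent Let $\Delta>0$, and put $SSE(\tau,\vartheta)=\sum_{t_i<T}(Y_i-Z_i\vartheta_{t_i})^2$. The LSSE estimator minimises $SSE(\tau,\hat\theta(\tau))$ over $\tau\in\cT$.

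\begin{prn}\label{plsse}
Let Assumptions \ref{a1}--\ref{a2} hold, and let $T\rho^2/\sqrt{\log T}\to\infty$. Then the LSSE estimator satisfies (\ref{rate}). This remains true if $\hat\theta(\tau)$ is replaced by any estimators $\check\theta(\tau)$ such that $\check\theta(\tau^0)-\theta=O_p(T^{-1/2})$.
\end{prn}

\noindent CMN write the drift estimators inside $SSE$ with the continuous-time integrals. At $\tau^0$, the errors of those estimators are $Q_I^{-1}R_I=O_p(T^{-1/2})$, by Proposition \ref{pmom} with $\Delta=0$. Hence Proposition \ref{plsse} contains Propositions 4.1 and 4.2 of CMN, whether the integrals are taken exactly or as sums.

\begin{rem}
The Euler model (\ref{euler}) is a hypothesis here, as it is in the proof of CMN. For fixed $\Delta$ it cannot in general be replaced by exact sampling of the diffusion. Take $p=1$ and $a^{(1)}=a^{(2)}=1$, with $\varphi(0)\neq0$ and $\int_0^1e^t\varphi(t)\,dt=0$. For integer $\tau^0$, the diffusion sampled at the integers satisfies $X_{i+1}=e^{-1}X_i+\sigma\int_i^{i+1}e^{t-i-1}dW_t$. These samples carry no information on $\tau^0$.
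\end{rem}

\subsection{Maximum log-likelihood method}

\noindent Let $\Delta\geq0$. The MLL estimator maximises $\log\cL(\tau,\hat\theta(\tau))$ over $\tau\in\cT$. A maximiser exists for large $T$. Indeed, $\cT$ is finite if $\Delta>0$. If $\Delta=0$, the matrices $Q_{[0,\ell)}$ and $Q_{[T-\ell,T)}$ are almost surely invertible by the proof of Proposition \ref{pend}, so the criterion is continuous on $\cT$.

\begin{prn}\label{pmll}
Let Assumptions \ref{a1}--\ref{a2} hold, and let $T\rho^2/\sqrt{\log T}\to\infty$. Then the MLL estimator satisfies (\ref{rate}).
\end{prn}

\noindent The case $\Delta=0$ contains Propositions 4.3 and 4.4 of CMN. Our results also include the shrinking shifts of their Remark 1, which requires $T^{1/2-r}\rho\to\infty$ for some $0<r<1/2$.

\begin{rem}\label{margin}
For $\Delta=0$, the likelihood is almost surely unbounded over $0<\tau<T$. With $M_\tau=\int_0^\tau X_t\,dW_t$, we have $N_{[0,\tau)}\geq\sigma^2M_\tau^2/\langle M\rangle_\tau$. This is unbounded as $\tau\downarrow0$, by a time change and the law of the iterated logarithm at zero. Taking $\vartheta^{(2)}=\theta^{(2)}$ in (\ref{D}) gives $\inf_\vartheta D(\tau,\vartheta)\leq-N_{[0,\tau)}+O(1)$ as $\tau\downarrow0$. This is why $\cT$ has a margin.
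\end{rem}

\section{Existence of a change point}

\noindent Let $m^0\in\{0,1\}$ be the number of change points, so that $m^0=0$ means $\theta^{(1)}=\theta^{(2)}$. A fit without a change corresponds to $\tau=T$. For a constant $h>0$ and a penalty $\phi(T)$, the information criterion is
\[
\IC(0)=-2\max_\vartheta\log\cL(T,\vartheta)+h\phi(T),\qquad
\IC(1)=-2\max_{\tau\in\cT,\,\vartheta}\log\cL(\tau,\vartheta)+2h\phi(T).
\]
CMN take $h=p+1$ or $h=p+2$, with $\phi(T)$ equal to $\log T$ or to the logarithm of the number of grid steps. Both choices are $\log T+O(1)$.

\begin{prn}\label{pic}
Let Assumptions \ref{a1}--\ref{a2} hold, and let $\phi(T)/\sqrt{\log T}\to\infty$. If $m^0=0$, then $P(\IC(0)\geq\IC(1))\to0$. If $m^0=1$ and $\phi(T)=o(T\rho^2)$, then $P(\IC(0)>\IC(1))\to1$.
\end{prn}

\noindent The proof is in \ref{appB}. This contains Proposition 5.1 of CMN, and their Corollary 5.1 follows at once.

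\begin{cor}
Let Assumptions \ref{a1}--\ref{a2} hold with fixed parameters, and let $\phi(T)=\log T+O(1)$. Then $\hat m=\arg\min_m\IC(m)$ satisfies $P(\hat m=m^0)\to1$.
\end{cor}

\section{Conclusion}

\noindent A misplaced change point forces one parameter to serve two regimes. Inequality (\ref{key}) weighs the resulting loss against the largest possible gain from the noise, and the location results and the power of the test are read off from it. The inequality holds for any drift that is linear in its parameters. The OU dynamics enter only through the bounds of Section 3.2, so the same proof applies to other models in which those bounds hold.

\appendix

\section{Proofs of Propositions \ref{pmain}, \ref{plsse} and \ref{pmll}}\label{appA}

\noindent Put $\kappa=\frac12\min(s^0,1-s^0)$. For large $T$, both regimes have length at least $\frac32\kappa T$.

\begin{proof}[Proof of Proposition \ref{pmain}]
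Let $A,B,C$ be the intervals determined by $\hat\tau$, and let $d=|B|=|\hat\tau-\tau^0|$. Fix $x\geq1$ and put $L=x/\rho^2$, which is at most $\kappa T$ for large $T$. Recall that $\rho$ is bounded. By (\ref{m1}), (\ref{m3}) and Markov's inequality, the event
\[
\lambda_I\geq c_0|I|\quad\text{and}\quad\|R_I\|^2\leq\tfrac1{16}c_0^2\kappa\rho^2|I|^2\qquad\text{for all }I\in\cA_L
\]
has probability at least $1-K/x$, where $K$ does not depend on $x$.

On this event, either $\rho^2d<x$ or both $A$ and $B$ belong to $\cA_L$. In the latter case, $\min(\lambda_A,\lambda_B)\geq c_0\kappa d$ because $|A|\geq\kappa T\geq\kappa d$, and $N_B\leq c_0\kappa\rho^2d/16$ by (\ref{nbound}). Then (\ref{key}) gives
\[
\tfrac18c_0\kappa\rho^2d\leq D(\hat\tau,\hat\vartheta)+2(N_A+N_C).
\]
Since $x$ is arbitrary, we have shown that
\begin{equation}\label{boot}
\rho^2d\leq\frac{16}{c_0\kappa}(N_A+N_C)+O_p(1).
\end{equation}

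By Proposition \ref{pend}, $N_A+N_C\leq2N^*=O_p(\sqrt{\log T})$, so (\ref{boot}) gives $d=o_p(T)$. Hence $A$ and $C$ belong to $\cA_{\kappa T}$ with probability tending to one. Now (\ref{nbound}), together with (\ref{m1}) and (\ref{m2}) for $L=\kappa T$, gives $N_A+N_C=O_p(1)$. Using (\ref{boot}) again, $\rho^2d=O_p(1)$. Finally, $T|\hat s-s^0|\leq d+\Delta$, which yields (\ref{rate}).
\end{proof}

\begin{proof}[Proof of Propositions \ref{plsse} and \ref{pmll}]
For $\Delta>0$ and $\tau\in\cT$, substituting (\ref{euler}) and expanding the squares gives
\[
SSE(\tau,\vartheta)=\sum_{t_i<T}\epsilon_i^2+\Delta\,D(\tau,\vartheta).
\]
Thus both methods minimise $D$, and
\[
D(\hat\tau,\hat\theta(\hat\tau))\leq D(\tau^0,\hat\theta(\tau^0))\leq D(\tau^0,\theta)=0.
\]
With $\check\theta$ in place of $\hat\theta$, the first inequality still holds. Its right-hand side is then a sum of two terms $u'Q_Iu-2u'R_I$, one for each regime. Here $u=O_p(T^{-1/2})$, while $Q_I=O_p(T)$ and $R_I=O_p(T^{1/2})$ because $\E\|V_t\|^2\leq K$. So the sum is $O_p(1)$. In every case Proposition \ref{pmain} applies.
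\end{proof}

\section{Proof of Proposition \ref{pic}}\label{appB}

\begin{proof}
Let $D_0=\min_\vartheta D(T,\vartheta)$ and $D_1=\min_{\tau\in\cT,\,\vartheta}D(\tau,\vartheta)$. Then
\[
\IC(0)-\IC(1)=\sigma^{-2}(D_0-D_1)-h\phi(T).
\]
If $m^0=0$, then $\theta_t$ is constant, so $D_0\leq0$ and $D_1=-N^*$ (compare Proposition 2.2 of Dehling, et al.~(2014)). By Proposition \ref{pend}, $D_0-D_1\leq N^*=o_p(\phi(T))$, which proves the first claim.

If $m^0=1$, then $D_1\leq0$. Apply (\ref{key}) with $\tau=T$, so that $C$ is empty and $A,B\in\cA_{\kappa T}$. By (\ref{nbound}), (\ref{m1}) and (\ref{m2}), with probability tending to one,
\[
D_0-D_1\geq D_0\geq\tfrac14c_0\kappa\rho^2T-O_p(1).
\]
Since $\phi(T)\to\infty$ and $\phi(T)=o(T\rho^2)$, the second claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{b97} Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Review of Economics and Statistics} 79, 551--563.

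\bibitem{bls} Bai, J., Lumsdaine, R. L., Stock, J. H. (1998). Testing for and dating common breaks in multivariate time series. \emph{Review of Economic Studies} 65, 395--432.

\bibitem{bp} Bai, J., Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.

\bibitem{cmd} Chen, F., Mamon, R., Davison, M. (2016). Estimation of multiple change points under a generalised Ornstein-Uhlenbeck framework. arXiv:1610.05795.

\bibitem{cmn} Chen, F., Mamon, R., Nkurunziza, S. (2016). Determination of a structural break in a mean-reverting process. arXiv:1610.03153.

\bibitem{dfk} Dehling, H., Franke, B., Kott, T. (2010). Drift estimation for a periodic mean reversion process. \emph{Statistical Inference for Stochastic Processes} 13, 175--192.

\bibitem{dfkk} Dehling, H., Franke, B., Kott, T., Kulperger, R. (2014). Change point testing for the drift parameters of a periodic mean reversion process. \emph{Statistical Inference for Stochastic Processes} 17, 1--18. arXiv:1211.0610.

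\bibitem{hr} H\'ajek, J., R\'enyi, A. (1955). Generalization of an inequality of Kolmogorov. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6, 281--283.

\bibitem{lm} Lavielle, M., Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. \emph{Journal of Time Series Analysis} 21, 33--59.

\bibitem{lnr} Lyu, Y., Nasri, B. R., R\'emillard, B. N. (2025). Sequential change-point detection for generalized Ornstein-Uhlenbeck processes. arXiv:2512.22412.

\bibitem{n21} Nkurunziza, S. (2021). Inference problem in generalized fractional Ornstein-Uhlenbeck processes with change-point. \emph{Bernoulli} 27, 107--134.

\bibitem{nf} Nkurunziza, S., Fu, K. (2019). Improved inference in generalized mean-reverting processes with multiple change-points. \emph{Electronic Journal of Statistics} 13. doi:10.1214/19-EJS1548.

\bibitem{qp} Qu, Z., Perron, P. (2007). Estimating and testing structural changes in multivariate regressions. \emph{Econometrica} 75, 459--502, and supplement.

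\bibitem{ry} Revuz, D., Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, Berlin.

\bibitem{rw} Rinaldo, A., Wang, D., Wen, Q., Willett, R., Yu, Y. (2021). Localizing changes in high-dimensional regression models. \emph{Proceedings of AISTATS 2021}. arXiv:2010.10410.

\bibitem{y88} Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statistics and Probability Letters} 6, 181--189.

\bibitem{z15} Zhang, P. (2015). \emph{On Stein-rules in generalized mean-reverting processes with change point}. Master's thesis, University of Windsor.

\end{thebibliography}

\end{document}
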